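# Beating the $1/\varepsilon$ Rate in the Game for Expander-based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the zero-sum game that underlies expander-based compressive sensing (e-CS): given $\Phi\in\mathbb R^{M\times N}$ and $y\in\mathbb R^M$, minimize $\|\Phi x-y\|_1$ over an $\ell_1$-ball. To reach normalized error $\delta$, the GAME algorithm of Jafarpour, Cevher and Schapire uses $O(M/\delta^2)$ matrix-vector products. The best bound known since is $\tilde O(1/\delta)$. We give a randomized algorithm that uses $\tilde O(\kappa^{1/3}\delta^{-2/3})$ products, where $\kappa$ measures how much the nonzero entries within a row differ in size. Every normalized adjacency matrix has $\kappa=1$, whatever its dimensions and degree. We prove that the exponent $2/3$ is optimal over matrices with $\kappa=1$. For a graph of left degree $d$, the algorithm can also be tuned to run in time $\tilde O(Nd+N\sqrt d/\delta)$, compared with $\tilde O(Nd/\delta)$ for accelerated methods. As a consequence, we obtain the recovery guarantee of the e-GAME algorithm from $\tilde O(\varepsilon^{-2/3}+\log \mathrm{SNR})$ products.

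## I. INTRODUCTION

Compressive sensing recovers a sparse vector $x^*$ from a few noisy linear measurements $y=\Phi x^*+\mu$ [2]. In e-CS, $\Phi$ is the normalized adjacency matrix of an expander graph. Such matrices preserve the $\ell_1$-norm of sparse vectors, so both the noise and the error are measured in that norm [3], [4].

Two families of decoders are in use. *Combinatorial decoders* [5], [6] run in nearly linear time, but fit the measurements only within a constant multiple of $\|\mu\|_1$. *Optimization-based decoders* can fit them within $(1+\varepsilon)\|\mu\|_1$ for any $\varepsilon>0$, at the price of a non-smooth convex program. Jafarpour, Cevher and Schapire [1] treated this program as a game between an $\ell_1$-ball of radius $\tau$ and a cube. Let $L$ be the largest $\ell_1$-norm of a column of $\Phi$, and put $\delta=\varepsilon\|\mu\|_1/(L\tau)$. For normalized $\Phi$, their convergence theorem [1, Theorem III.1] requires $O(M/\delta^2)$ matrix-vector products. They observed a $1/\delta$ rate in experiments and left the gap for future work.

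Sherman's area convexity method [7] later solved all such games with $\tilde O(1/\delta)$ products, and Jambulapati and Tian [8] sharpened this to $O(\delta^{-1}\log N)$. To our knowledge this is still the best dimension-free bound, even for adjacency matrices. If the cube is replaced by a simplex or a Euclidean ball, Karmarkar, O'Carroll and Sidford [9] achieve $\tilde O(\delta^{-2/3})$; see [10], [11] for lower bounds in those settings. Passing from the cube to a ball, however, inflates the scale of a degree-$d$ instance by $\sqrt{M/d}$.

In this paper we reach the rate $\delta^{-2/3}$ on the cube itself, with only logarithmic dependence on the dimensions. Our algorithm, *recycled-rows GAME* (r-GAME), uses $\tilde O(\kappa^{1/3}\delta^{-2/3})$ products (Theorem III.1). The imbalance $\kappa$ equals $1$ for adjacency matrices and sign matrices, and it is $O(\sqrt{\log MN})$ for Gaussian matrices. The bound improves on $\tilde O(1/\delta)$ whenever $\kappa\ll1/\delta$. For $\kappa=1$ it is optimal up to logarithmic factors (Theorem IV.1).

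The algorithm solves a short sequence of regularized games by a variance-reduced method [13], [16], using the same sampled rows in every game. This reuse follows Jin, Karmarkar, Sidford and Wang [12], who applied it to obtain the exponent $2/3$ for Euclidean games with a Frobenius-norm bound. The cube needs three further steps.

1. We combine the regularizer of [7], [14] with an optimistic correction in the style of [15], so that each round is a convex minimization.
2. We bound the variance of row sampling by the optimality gap. The sampling distribution is fixed, although the geometry moves with the iterates.
3. A sample may contain polynomially many rows, which we cannot afford to query separately. Its columns are sparse, so we recover the whole sample by compressive sensing.

## II. PRELIMINARIES

Absolute values, squares and inequalities of vectors and matrices are entrywise. We write $\Delta(\tau)=\{x:\|x\|_1\le\tau\}$, and $\mathcal H_k(x)$ for the best $k$-term approximation of $x$. The notation $\tilde O$ hides powers of logarithms of the dimensions, the inverse accuracy and the inverse failure probability. Running times count operations on real numbers.

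As in [7], [8], a *product* is one multiplication of a vector by $\Phi$, $\Phi^\top$, $|\Phi|$ or $|\Phi|^\top$. In e-CS we have $|\Phi|=\Phi$.

**Definition II.1 (Imbalance).** *Let $L$ bound the $\ell_1$-norm of every column of $\Phi$, and let $\rho_1,\dots,\rho_M\in(0,1]$ satisfy $|\Phi_{ji}|\le L\rho_j$ for all $i,j$. The imbalance is*
$$\kappa=\max\Big\{1,\ \max_i\sum_{j:\Phi_{ji}\ne0}\rho_j\Big\}.$$

The algorithm is given $L$, $\rho$ and $\kappa$. If the nonzero entries within each row have a common magnitude, we take $L\rho_j$ to be that magnitude and get $\kappa=1$.

Put $n=2N$, $A=[\Phi,-\Phi]/L$, $B=|A|$ and $b=y/(L\tau)$. The columns of $B$ have sum at most $1$. Let $\Sigma$ be the probability simplex in $\mathbb R^n$. The map $z=(z_+,z_-)\mapsto x=\tau(z_+-z_-)$ sends $\Sigma$ onto $\Delta(\tau)$, and
$$\|\Phi x-y\|_1=L\tau\|Az-b\|_1=L\tau\max_{u\in[-1,1]^M}\langle u,Az-b\rangle. \tag{1}$$
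Since $|(Az)_j|\le1$, clipping $b$ to $[-1,1]^M$ changes the objective by a constant. We assume that this has been done.

For $z,z'\in\Sigma$ and $v\in\mathbb R^M$, define
$$H(z)=\sum_i z_i\ln z_i,\qquad h(z,z')=\sum_i\big(\sqrt{z_i}-\sqrt{z_i'}\big)^2,\qquad \|v\|_z^2=\langle Bz,v^2\rangle .$$
We use the standard facts that $\sqrt h$ is a metric, that $h\le\|z-z'\|_1\le2\sqrt h$, and that $h$ is at most the relative entropy $\mathrm{KL}$ taken in either order.

**Lemma II.1.** *Let $z,z'\in\Sigma$, $v\in[-2,2]^M$ and $|\gamma|\le2B^\top|v|$. Then for every $\alpha>0$,*
$$|\langle\gamma,z'-z\rangle|\le\alpha\|v\|_z^2+4(1+1/\alpha)\,h(z,z').$$

*Proof:* We have $|\gamma_i|\le4$, and $\gamma_i^2\le4(B^\top v^2)_i$ by Cauchy–Schwarz. With $e_i=|\sqrt{z_i'}-\sqrt{z_i}|$ we have $|z_i'-z_i|\le2\sqrt{z_i}\,e_i+e_i^2$. A second application of Cauchy–Schwarz bounds the left side by $4\|v\|_z\sqrt h+4h$. Finally, $4\|v\|_z\sqrt h\le\alpha\|v\|_z^2+4h/\alpha$. ∎

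## III. SPARSE APPROXIMATION IN $\ell_1$-NORM

Fix $\sigma\in(0,1/2]$ and a number of rounds $T$, and set
$$\lambda=144\sigma,\quad \eta=\frac{\sigma}{640},\quad R=\lceil\sigma^{-2}\rceil,\quad \xi=\Big(\frac{\sigma}{nMT^2}\Big)^2,\quad D_0=\lceil4n/\xi\rceil .$$
The algorithm produces pairs $(z^t,u^t)\in\Sigma\times[-1,1]^M$, starting from the uniform vector $z^0$ and $u^0=u^{-1}=0$. Define
$$S^t=\sum_{s=1}^t(Az^s-b),\quad U^t=\sum_{s=1}^tu^s,\quad q^t=B^\top(u^t)^2,\quad g^t=A^\top U^{t-1}+2\sigma q^{t-1}.$$
The game of round $t$ has payoff
$$\mathcal L_t(z,u)=\ell_t(z,u)+\langle g^t,z\rangle+\lambda H(z), \tag{2}$$
where
$$\ell_t(z,u)=\langle u,S^{t-1}+Az-b\rangle-\sigma\langle Bz+\mathbf 1/M,\,u^2\rangle .$$
It is strictly convex in $z$ and strictly concave in $u$, so it has a unique saddle point $(\bar z^t,\bar u^t)$. The best response to $z$ is
$$u_j(z)=\operatorname{clip}_{[-1,1]}\frac{(S^{t-1}+Az-b)_j}{2\sigma\big((Bz)_j+1/M\big)}. \tag{3}$$
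Given $S^{t-1}$, this coordinate depends only on row $j$ of $A$. Differentiating the unclipped quotient shows that $\|u(z)-u(z')\|_\infty\le(M/\sigma)\|z-z'\|_1$ on the nonnegative orthant.

For an integer $D$, let $u^D(z)$ be obtained by rounding $z$ down to multiples of $1/D$, applying (3), and rounding the result in the same way. This costs two products, and
$$\|u^D(z)-u(z)\|_\infty\le\xi_1:=2nM/(\sigma D).$$
Finally, write $\phi_j(a)=aA_j-\sigma a^2B_j\in\mathbb R^n$, where $A_j$ and $B_j$ are the $j$-th rows. The parameters $m$ and $D$ below are chosen in Lemma III.2.

---

**Algorithm 1** The r-GAME algorithm

1. Draw independent sets $J_0,\dots,J_{m-1}$, each containing row $j$ independently with probability $\rho_j$.
2. Recover the rows of $A$ in these sets (Lemma III.3).
3. For $t=1,\dots,T$:
   - Run Algorithm 2 on $\mathcal L_t$, always with the same sets.
   - Draw $\chi_t$ uniformly from $[0,1)$, and replace every coordinate $a$ of the returned pair by $\lfloor D_0a+\chi_t\rfloor/D_0$.
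   - Rescale the first component to have sum $1$, and call the pair $(z^t,u^t)$.
   - Compute $S^t$ and $g^{t+1}$ with three products.
4. Output the vector $\hat x$ corresponding to $\hat z=\frac1T\sum_{t=1}^Tz^t$.

**Algorithm 2** One round

1. Let $w^0\in\Sigma$ be uniform.
2. For $l=0,\dots,m-1$:
   - If $R$ divides $l$, let $\tilde z$ be the average of $w^{l-R+1},\dots,w^l$ (or $w^0$ if $l=0$). Set $\tilde u=u^D(\tilde z)$ and $\tilde g=A^\top\tilde u-\sigma B^\top\tilde u^2$.
   - Set $\hat g=\tilde g+\sum_{j\in J_l}\rho_j^{-1}\big[\phi_j(u_j(w^l))-\phi_j(\tilde u_j)\big]$.
   - Define $w^{l+1}\in\Sigma$ by $w^{l+1}_i\propto\big(w_i^l\,e^{-\eta(\hat g+g^t)_i}\big)^{1/(1+\eta\lambda)}$.
3. Return $(w^m,u^D(w^m))$.

---

The first lemma shows that a small $\sigma$ reduces the number of rounds.

**Lemma III.1.** *Suppose that $\|z^t-\bar z^t\|_1\le\xi$ and $\|u^t-\bar u^t\|_\infty\le\xi$ for $1\le t\le T$. Then*
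$$\|A\hat z-b\|_1\le\min_{z\in\Sigma}\|Az-b\|_1+O\Big(\frac{\sigma\ln n}{T}\Big).$$

*Proof:* Define
$$P_t(u)=\langle u,S^t\rangle-\sigma\langle Bz^t+\mathbf 1/M,u^2\rangle,$$
$$Q_t(z)=\langle U^t,Az-b\rangle+\sigma\langle2q^{t-1}-q^t,z\rangle+\lambda H(z).$$
For $t\ge1$ these are $\mathcal L_t(z^t,\cdot)$ and $\mathcal L_t(\cdot,u^t)$, up to additive constants. The exact saddle point satisfies
$$\begin{aligned}\mathcal L_t(\bar z^t,u)&\le\mathcal L_t(\bar z^t,\bar u^t)-\sigma\|u-\bar u^t\|_{\bar z^t}^2,\\ \mathcal L_t(z,\bar u^t)&=\mathcal L_t(\bar z^t,\bar u^t)+\lambda\,\mathrm{KL}(z\|\bar z^t).\end{aligned}\tag{4}$$
Bound $\mathrm{KL}$ below by $h$, and then replace $(\bar z^t,\bar u^t)$ by $(z^t,u^t)$. The polynomial terms change by $O(MT\xi)$, the entropy by $O(n\sqrt\xi)$, and $h$ by $O(\sqrt\xi)$. Hence, for all $u$ and $z$,
$$\begin{aligned}P_t(u)&\le P_t(u^t)-\sigma\|u-u^t\|_{z^t}^2+O(\sigma/T),\\ Q_t(z)&\ge Q_t(z^t)+\lambda h(z,z^t)-O(\sigma/T).\end{aligned}\tag{5}$$
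Both inequalities also hold for $t=0$.

Put $G_t=P_t(u^t)-Q_t(z^t)$, and let
$$a_t=\|u^t-u^{t-1}\|^2_{z^{t-1}},\qquad h_t=h(z^t,z^{t-1}),\qquad \gamma^t=q^t-q^{t-1}.$$
With $\pi=\langle u^{t+1},Az^{t+1}-b\rangle$, the definitions give
$$P_{t+1}(u^{t+1})=P_t(u^{t+1})+\pi-\sigma\langle q^{t+1},z^{t+1}-z^t\rangle,$$
$$Q_{t+1}(z^{t+1})=Q_t(z^{t+1})+\pi+\sigma\langle3q^t-q^{t+1}-2q^{t-1},z^{t+1}\rangle .$$
Subtracting and using (5),
$$G_{t+1}-G_t\le\sigma\,(C_t-a_{t+1}-144h_{t+1})+O(\sigma/T), \tag{6}$$
where
$$C_t=\langle q^t,z^t\rangle-\langle q^{t+1},z^{t+1}\rangle+\langle\gamma^{t+1},z^t+z^{t+1}\rangle-2\langle\gamma^t,z^{t+1}\rangle .$$
Since $q^0=\gamma^0=0$ and $q^t\in[0,1]^n$,
$$\sum_{t=0}^{T-1}C_t\le2+\sum_{t=1}^{T-1}\big\langle\gamma^t,\ (z^t-z^{t-1})-2(z^{t+1}-z^{t-1})\big\rangle .$$
We have $|\gamma^t|\le2B^\top|u^t-u^{t-1}|$ and $h(z^{t+1},z^{t-1})\le2h_t+2h_{t+1}$. Lemma II.1 with $\alpha=1/3$ therefore bounds the $t$-th summand by $a_t+80h_t+64h_{t+1}$. Summing (6) gives
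$$G_T\le G_0+O(\sigma)=\lambda\ln n+O(\sigma).$$

Now apply (5) at $t=T$, with $u=\operatorname{sign}(S^T)$ and with $z$ a minimizer of $\|Az-b\|_1$. This gives
$$P_T(u^T)\ge\|S^T\|_1-O(\sigma),\qquad Q_T(z^T)\le T\min_{z\in\Sigma}\|Az-b\|_1+O(\sigma).$$
The lemma follows because $S^T=T(A\hat z-b)$. ∎

The second lemma shows that logarithmically many updates of $\tilde g$ solve a round to high accuracy.

**Lemma III.2.** *Let $\theta\in(0,1)$ and $X=MnT/(\sigma\theta)$. There are $m=O(R\log X)$ and $D=X^{O(1)}$ with the following property. For any game (2) with $t\le T$ that is fixed independently of the sets $J_l$, the output $(z',u')$ of Algorithm 2 satisfies*
$$\mathbb E\big[\|z'-\bar z^t\|_1+\|u'-\bar u^t\|_1\big]\le\theta .$$

*Proof:* Drop the index $t$. The function $f(z)=\max_u\ell(z,u)$ is convex, with gradient $\nabla f(z)=\sum_j\phi_j(u_j(z))$. For $a,a'\in[-1,1]$ and $u\in[-1,1]^M$,
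$$|\phi_j(a)-\phi_j(a')|\le2|a-a'|B_j,\qquad \ell(z,u)\le f(z)-\sigma\|u-u(z)\|_z^2. \tag{7}$$
Let $E(z)=\max_u\mathcal L(z,u)-\mathcal L(\bar z,\bar u)$ be the optimality gap, which is convex in $z$. By (4) and (7),
$$E(z)\ge\sigma\|u(z)-\bar u\|_z^2+\lambda h(z,\bar z). \tag{8}$$

*Smoothness.* For $z,w\in\Sigma$,
$$f(w)-f(z)-\langle\nabla f(z),w-z\rangle=\ell(z,u(w))-f(z)+\langle\nabla f(w)-\nabla f(z),w-z\rangle .$$
Apply (7) and Lemma II.1 with $v=u(w)-u(z)$ and $\alpha=\sigma$. We get
$$f(w)-f(z)-\langle\nabla f(z),w-z\rangle\le\frac6\sigma h(z,w)\le\frac1{2\eta}\mathrm{KL}(w\|z). \tag{9}$$

*Comparing best responses.* We have $z_i\le2\tilde z_i+2(\sqrt{z_i}-\sqrt{\tilde z_i})^2$. Hence $\|v\|_z^2\le2\|v\|_{\tilde z}^2+8h(z,\tilde z)$ for $v\in[-2,2]^M$. Together with (8), this yields
$$\begin{aligned}\|u(z)-u(\tilde z)\|_z^2&\le2\|u(z)-\bar u\|_z^2+4\|u(\tilde z)-\bar u\|_{\tilde z}^2+32\big(h(z,\bar z)+h(\tilde z,\bar z)\big)\\&\le\frac4\sigma\big(E(z)+E(\tilde z)\big).\end{aligned}\tag{10}$$

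*One step.* Condition on $J_0,\dots,J_{l-1}$. Write $z=w^l$, $z^+=w^{l+1}$, $\zeta=\hat g-\nabla f(z)$ and $\omega=1+\eta\lambda$. The point $z^+$ minimizes
$$w\mapsto\langle\hat g+g,w\rangle+\lambda H(w)+\eta^{-1}\mathrm{KL}(w\|z),$$
and the value at $\bar z$ exceeds the minimum by $(\omega/\eta)\mathrm{KL}(\bar z\|z^+)$. Combining this with (9) and the convexity of $f$ gives
$$E(z^+)+\frac\omega\eta\mathrm{KL}(\bar z\|z^+)\le\frac1\eta\mathrm{KL}(\bar z\|z)+\langle\zeta,\bar z\rangle-\langle\zeta,z^+\rangle-\frac1{2\eta}\mathrm{KL}(z^+\|z). \tag{11}$$
We have $\mathbb E\zeta=0$. By the variational formula for relative entropy, the last two terms of (11) sum to at most
$$\frac1{2\eta}\ln\sum_iz_ie^{-2\eta\zeta_i}\le\frac1{2\eta}\sum_iz_i\big(e^{-2\eta\zeta_i}-1\big). \tag{12}$$

Let $v=u(z)-\tilde u$. By (7) and $B_{ji}\le\rho_j$, the variable $\zeta_i$ is a sum of independent centered terms of magnitude at most $4$. Their total variance is at most
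$$V_i:=4(B^\top v^2)_i\le16.$$
The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\mathbb Ee^{-2\eta\zeta_i}\le e^{4\eta^2V_i}\le1+8\eta^2V_i$. So (12) has expectation at most $16\eta\|v\|_z^2=\sigma\|v\|_z^2/40$. Also, $\|v\|_z^2\le\|u(z)-u(\tilde z)\|_z^2+4\xi_1$. By (10),
$$\mathbb E\Big[E(z^+)+\frac\omega\eta\mathrm{KL}(\bar z\|z^+)\Big]\le\frac1\eta\mathrm{KL}(\bar z\|z)+\frac{E(z)+E(\tilde z)}{10}+\xi_1. \tag{13}$$

*Summation.* Since $\eta\lambda=0.225\sigma^2$, we have $\omega^R\ge1.2$ and $\omega^{2R}\le2$. Take full expectations in (13), multiply by $\omega^l$, and sum over $l<m$. Bound each $E(\tilde z)$ by the average gap of the iterates that define $\tilde z$.

For $l\ge1$, the coefficient of $\mathbb E\,E(w^l)$ is $\omega^{l-1}$ on the left and at most $\frac2{10}\omega^{2R}\omega^{l-1}$ on the right, so these terms can be dropped. The coefficient of $E(w^0)$ on the right is at most $R$. Moreover, $\mathrm{KL}(\bar z\|w^0)\le\ln n$, and $E(w^0)=O(T)$ because $\|\nabla f\|_\infty+\|g\|_\infty=O(T)$ and $w^0$ minimizes $H$. Therefore
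$$\mathbb E\,\mathrm{KL}(\bar z\|w^m)\le1.2^{-m/R}\,O(\ln n+RT)+m\xi_1 .$$
Finally,
$$\|z'-\bar z\|_1\le2\sqrt{\mathrm{KL}(\bar z\|w^m)},\qquad \|u'-\bar u\|_1\le M\xi_1+\frac{M^2}{\sigma}\|z'-\bar z\|_1.$$
Choosing first $m$ and then $D$, of the stated sizes, completes the proof. ∎

The third lemma is a standard median sketch [18], applied to all columns at once.

**Lemma III.3.** *Suppose that every column of $A$ has at most $s$ nonzero entries in the rows $J$. With probability $1-p'$, these rows can be recovered exactly from $O(s\log(nM/p'))$ products and $\tilde O(s(n+M))$ further operations.*

*Proof:* Take $O(\log(nM/p'))$ independent uniformly random assignments of $J$ to $4s$ buckets. For each bucket $C$, multiply $A^\top$ by $\sum_{j\in C}e_j$ and by $\sum_{j\in C}je_j$, where $e_j$ is the $j$-th unit vector.

Fix a column $i$ and a row $j\in J$. Call the bucket of $j$ *clean* if it contains no other nonzero position of column $i$. This has probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability $1-p'$ every pair $(i,j)$ has a strict majority of clean buckets.

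For each column, list the ratios of the second sum to the first that are defined and belong to $J$. Every nonzero position is listed, since its clean buckets produce it. For each listed $j$, the median of the first sums over the buckets of $j$ equals $A_{ji}$. ∎

We can now prove the main result.

**Theorem III.1.** *Let $\Phi$ be any matrix, with $L$ and $\kappa$ as in Definition II.1, and let $\delta,p\in(0,1)$. Put $W=M+\kappa N$ and $Z=\operatorname{nnz}(\Phi)+W$. With probability at least $1-p$, r-GAME returns $\hat x\in\Delta(\tau)$ with*
$$\|\Phi\hat x-y\|_1\le\min_{x\in\Delta(\tau)}\|\Phi x-y\|_1+\delta L\tau . \tag{14}$$
*Its parameters can be set to meet either of the following bounds.*

*(a) If $\delta\le1/\kappa$, it accesses $\Phi$ only through $\tilde O(\kappa^{1/3}\delta^{-2/3})$ products and performs $\tilde O(W\delta^{-4/3})$ further operations. Up to scaling, all queried vectors have integer entries of $O(\log(MN/(\delta p)))$ bits.*

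*(b) If the nonzero entries of $\Phi$ are given explicitly, it runs in time $\tilde O(Z+\sqrt{ZW}/\delta)$.*

*In particular, if $y=\Phi x^*+\mu$ with $x^*\in\Delta(\tau)$, and $\delta\le\varepsilon\|\mu\|_1/(L\tau)$, then $\|\Phi\hat x-y\|_1\le(1+\varepsilon)\|\mu\|_1$.*

*Proof:* Take $T=\lceil C\sigma\ln n/\delta\rceil$ for a large constant $C$, and take $\theta=p/(2TD_0)$ in Lemma III.2.

Each column has in expectation at most $\kappa$ nonzero entries in $J_l$. By the Chernoff bound, with probability $1-p/4$ all these counts are at most $s=O(\kappa+\log(nm/p))$. Apply Lemma III.3 with $p'=p/(4m)$. With probability $1-p/2$, Step 2 of Algorithm 1 is then correct.

Because the sets are reused, Lemma III.2 does not apply directly to the actual run. We couple it to an *ideal run*, following the random rounding arguments of [17] and [12]. The ideal run uses the same shifts $\chi_t$, but in each round it rounds the exact saddle point of its own game. Rounding and rescaling move $z$ by at most $2n/D_0\le\xi$ in $\ell_1$, and they move $u$ by at most $\xi$ in $\ell_\infty$. By Lemma III.1 and (1), the ideal run always satisfies (14).

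The ideal game of round $t$ depends only on $\chi_1,\dots,\chi_{t-1}$, so it is independent of the sets. Apply Algorithm 2, with the true sampled rows, to this game. By Lemma III.2, its output is within expected $\ell_1$-distance $\theta$ of the saddle point. Both points are independent of $\chi_t$, and two numbers $a,a'$ are rounded differently with probability at most $D_0|a-a'|$. Hence the two points are rounded differently with probability at most $D_0\theta$.

With probability $1-p/2$ this happens in no round. If Step 2 is also correct, induction on $t$ shows that the actual and ideal runs coincide. This proves (14).

It remains to count. Step 2 uses $\tilde O(\kappa m)=\tilde O(\kappa/\sigma^2)$ products. Each round uses $O(1+m/R)=\tilde O(1)$ products, since the sum over $J_l$ involves only recovered rows. The total number of products is
$$\tilde O\big(\kappa/\sigma^2+\sigma/\delta\big). \tag{15}$$
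Each inner step takes $\tilde O(W)$ further operations, so each round takes $\tilde O(W/\sigma^2)$.

For (a), set $\sigma=(\kappa\delta)^{1/3}/2$. Then (15) is $\tilde O(\kappa^{1/3}\delta^{-2/3})$, and the remaining work is $\tilde O(W/(\sigma\delta))\le\tilde O(W\delta^{-4/3})$. Every query is a multiple of an integer vector with entries of size $O(M+D^2+D_0^2)$.

For (b), read the sampled rows directly, stopping if some count exceeds $s$, and set $\sigma=\frac12\sqrt{W/Z}$. Each of the $\tilde O(1+\sigma/\delta)$ rounds then takes time $\tilde O(Z)$. ∎

**Remark III.1.** *If $\delta>1/\kappa$, then $1/\delta<\kappa^{1/3}\delta^{-2/3}$, and the product count in (a) already follows from [8].*

**Remark III.2.** *The output of GAME has $O(M/\delta^2)$ nonzero entries, and we can match this. Replacing $\hat z$ by the empirical distribution of $T'$ independent draws changes $A\hat z$ by at most $\sqrt{M/T'}$ in expected $\ell_1$-norm. With $T'=\lceil4M/\delta^2\rceil$, the objective grows by at most $\delta$ with probability at least $1/2$. A constant number of products checks whether a trial succeeded.*

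## IV. OPTIMALITY OF THE RATE

We now show that the exponent in Theorem III.1(a) cannot be improved. Bounds of this kind are known for simplex and ball games [10], [11]. We give a short proof for our setting, based on the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [19].

In this section $n$ is a free large parameter, $G$ is an $n\times n$ standard Gaussian matrix, and $b$ is an independent uniform unit vector. Edelman [20] proved that the smallest singular value satisfies
$$\lim_{n\to\infty}\Pr\big[\sqrt n\,s_{\min}(G)\le t\big]=1-e^{-t-t^2/2}\qquad(t>0). \tag{16}$$
By rotation invariance, $1/\|G^{-1}b\|_2$ is distributed as the distance from one row of $G$ to the span of the others. This distance is the absolute value of a standard Gaussian, so $\|G^{-1}b\|_2\le20$ with probability at least $0.96$.

**Lemma IV.1.** *Let $n$ be large. An algorithm that sees $b$ and makes at most $n/4$ products with $G$ or $G^\top$ finds $z$ with $\|Gz-b\|_2\le1/(50\sqrt n)$ with probability at most $1/2$.*

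*Proof:* Suppose otherwise, and fix the algorithm's coins. By (16), with probability at least $0.9$ we have both $\sqrt n\,s_{\min}(G)\ge1/50$ and $\|G^{-1}b\|_2\le20$. So the event $\mathcal E$ that the algorithm succeeds with $\|z\|_2\le21$ has probability at least $0.4$.

After each query $G^\top u$, also reveal $GG^\top u$. At the end, reveal $Gz$. The transcript then determines $\mathcal E$. Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors multiplied by $G^\top$ and by $G$, respectively. Then $G^\top\mathcal U\subseteq\mathcal V$ and $n':=n-\dim\mathcal V\ge n/2$.

Each query reveals an orthogonal projection of $G$ that is determined by the past. Hence, given the transcript, the compression of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is still standard Gaussian.

The space $Y=(G\mathcal V)^\perp$ is determined by the transcript and almost surely has dimension $n'$. Writing $\Pi$ for orthogonal projection, every $w\in Y$ satisfies
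$$G^\top w=\Pi_{\mathcal V^\perp}G^\top\Pi_{\mathcal U^\perp}w.$$
Since $G$ is invertible, $\Pi_{\mathcal U^\perp}$ is injective on $Y$. Thus the restriction $G'$ of $\Pi_{\mathcal V^\perp}G^\top$ to $\Pi_{\mathcal U^\perp}Y$ is conditionally an $n'\times n'$ standard Gaussian matrix. Projections do not increase norms, so $s_{\min}(G)\le s_{\min}(G')$.

Let $t=1/2100$, and let $\mathcal F$ be the event $\sqrt n\,s_{\min}(G)\le t$. By (16) applied to $G'$, the conditional probability of $\mathcal F$ is at least $t/2$. Hence $\Pr[\mathcal E\cap\mathcal F]\ge0.2\,t$.

On $\mathcal E\cap\mathcal F$, the unit left singular vector $w$ for $s_{\min}(G)$ satisfies
$$|\langle w,b\rangle|\le\frac{1/50+21t}{\sqrt n}=\frac{0.03}{\sqrt n}.$$
For fixed $G$, this has probability at most $0.03$ over $b$. Since $\Pr[\mathcal F]\le2t$, we get $\Pr[\mathcal E\cap\mathcal F]\le0.06\,t$, a contradiction. ∎

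**Theorem IV.1.** *For all small $\delta$ there are $M<N=O(\delta^{-4/3})$ with the following property. Any randomized algorithm that achieves (14) with $L=1$ and probability $2/3$, for all $y$, $\tau$ and $\Phi\in[0,1/M]^{M\times N}$, needs*
$$\Omega\big(\delta^{-2/3}/\log^{1/3}(1/\delta)\big)$$
*products. All these matrices have $\kappa=1$, with $\rho_j=1/M$.*

*Proof:* Let $n$ be the largest integer with $30000\,\delta\,n^{3/2}\sqrt{\ln n}\le1$. Let the rows of $\Psi\in\{-1,1\}^{M\times n}$ list a 4-wise independent family of sign vectors, together with their negatives. We may take $M=O(n^2)$ [21]. By symmetry, and by Hölder's inequality for the second and fourth moments,
$$\|\Psi v+c\mathbf 1\|_1\ge\|\Psi v\|_1\ge M\|v\|_2/\sqrt3\qquad(v\in\mathbb R^n,\ c\in\mathbb R). \tag{17}$$
Put $a=4\sqrt{n\ln n}$ and
$$\Phi=\frac{[\,\Psi G+a\mathbf 1\mathbf 1^\top,\ a\mathbf 1\,]}{2aM},\qquad y=\frac{\Psi b}{2aM},\qquad \tau=40\sqrt n .$$
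Pad $\Phi$ with zero columns so that $N=M+1$.

The entries of $\Psi G$ are Gaussian with variance $n$, so $\Phi\in[0,1/M]^{M\times N}$ with probability $1-o(1)$. If $\|G^{-1}b\|_2\le20$, the vector $(G^{-1}b,-\mathbf 1^\top G^{-1}b)$ lies in $\Delta(\tau)$ and has zero residual. In that case (14) and (17) imply that the first $n$ coordinates $z$ of $\hat x$ satisfy
$$\|Gz-b\|_2\le2\sqrt3\,a\delta\tau\le\frac1{50\sqrt n}.$$
This happens with probability at least $\frac23(0.96-o(1))>\frac12$. Each product with $\Phi$ or $\Phi^\top$ can be simulated by one with $G$ or $G^\top$. By Lemma IV.1, the algorithm needs more than $n/4$ products. ∎

## V. EXPANDER-BASED COMPRESSED SENSING

A bipartite graph of left degree $d$ is a *$(2k,\beta,d)$-expander* if every set $\Lambda$ of at most $2k$ left vertices has at least $(1-\beta)d|\Lambda|$ neighbors. Let $\Phi$ be its adjacency matrix divided by $d$, with $M\le N$. Fix $\beta<1/6$ and put $c=1-6\beta$.

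Berinde *et al.* [4] proved the following, which we use in the form of [1, Theorems IV.1 and IV.2]. For every $k$-sparse $x^*$ and every $x$, we have $(1-2\beta)\|x^*\|_1\le\|\Phi x^*\|_1$ and
$$c\,\|x-x^*\|_1\le(1-2\beta)\big(\|x\|_1-\|x^*\|_1\big)+2\|\Phi(x-x^*)\|_1. \tag{18}$$

Let $y=\Phi x^*+\mu$. As in [1], we assume that $\nu=\|\mu\|_1>0$ is known, and we write $\mathrm{SNR}_1=\|x^*\|_1/\nu$. Define
$$\Gamma(x)=(1-2\beta)\|x\|_1+2\|\Phi x-y\|_1 .$$
This is the $\ell_1$-residual for the matrix obtained by stacking $(1-2\beta)I$ on $2\Phi$. That matrix is nonnegative and has $\kappa=1$ with $L=3$. After a translation, r-GAME therefore minimizes $\Gamma$ over any $\ell_1$-ball. We restart it on shrinking balls, a standard device for sharp objectives [22], [23].

---

**Algorithm 3** Expander-based r-GAME

1. Set $x=0$ and $r=(\|y\|_1+\nu)/(1-2\beta)$.
2. While $r>16\nu/c$: replace $x$ by a minimizer of $\Gamma$ over $x+\Delta(r)$ with additive error $cr/4$, and then halve $r$.
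3. Let $x'$ minimize $\Gamma$ over $x+\Delta(r)$ with additive error $\varepsilon\nu/2$.
4. Let $\tilde x$ minimize the residual $\|\Phi\,\cdot-y\|_1$ over $x+\Delta(r)$ with additive error $\varepsilon\nu$.
5. Output $\hat x=\mathcal H_k(x')$ and $\tilde x$.

---

**Theorem V.1.** *Let $\varepsilon\in(0,1]$. With probability at least $1-p$, Algorithm 3 returns a $k$-sparse vector $\hat x$ and a vector $\tilde x$ with*
$$\|x^*-\hat x\|_1\le\frac{8+\varepsilon}{1-6\beta}\|\mu\|_1,\qquad \|y-\Phi\hat x\|_1\le\Big(1+\frac{8+\varepsilon}{1-6\beta}\Big)\|\mu\|_1,$$
$$\|x^*-\tilde x\|_1\le\frac{32}{1-6\beta}\|\mu\|_1,\qquad \|y-\Phi\tilde x\|_1\le(1+\varepsilon)\|\mu\|_1 .$$
*With $K=\log(2+\mathrm{SNR}_1)$, it can be run with $\tilde O(K+\varepsilon^{-2/3})$ products, or in time $\tilde O(KNd+N\sqrt d/\varepsilon)$. Here $\tilde O$ also hides powers of $\log K$.*

*Proof:* By (18) and the triangle inequality, every $w$ satisfies
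$$c\,\|w-x^*\|_1\le\Gamma(w)-\Gamma(x^*)+4\nu. \tag{19}$$
Initially $\|x-x^*\|_1\le r$. If this holds before an iteration of Step 2, then $x^*$ is feasible in that iteration. By (19), the new point is within $r/4+4\nu/c\le r/2$ of $x^*$, so the invariant is preserved.

The initial radius is $O(\|x^*\|_1+\nu)$. Hence the loop ends after $O(K)$ calls, each with $\delta=c/12$, and at that point $r\le16\nu/c$. Steps 3 and 4 then need only $\delta=c\varepsilon/96$.

By (19), $\|x'-x^*\|_1\le(4+\varepsilon/2)\nu/c$. Since $x^*$ is $k$-sparse, applying $\mathcal H_k$ at most doubles this distance. The residual bound for $\hat x$ follows because $\Phi$ does not increase the $\ell_1$-norm. The bounds for $\tilde x$ hold because $x^*$ is feasible in Step 4 and the feasible ball has diameter $2r$.

Finally, apply Theorem III.1 to each call with failure probability $p/O(K)$. ∎

**Remark V.1.** *For the guarantee on $\hat x$, e-GAME uses $O(M\varepsilon^{-2}\,\mathrm{SNR}_1^2\log\mathrm{SNR}_1)$ products [1, Section V]. Running Algorithm 3 with the solver of [8] would give $\tilde O(K+1/\varepsilon)$ products and time $\tilde O(KNd+Nd/\varepsilon)$. Our gain over this second baseline concerns graphs of large degree. If $d$ is polylogarithmic, Lemma III.3 reads the whole matrix with $\tilde O(1)$ products, and the factor $\sqrt d$ is absorbed by logarithms.*

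## VI. CONCLUSIONS

For matrices of polylogarithmic imbalance, the $\ell_1$ sparse approximation game can be solved to error $\tilde O(T^{-3/2})$ with $T$ matrix-vector products, and no faster rate holds over this class. This improves on the $T^{-1/2}$ rate proved in [1], and on the $T^{-1}$ rate observed there and later achieved by area convexity.

Our algorithm is randomized, and it does not improve the product count of [8] when $\kappa\ge1/\delta$. Our lower bound uses real entries and $\kappa=1$. It does not determine the best dependence on $\kappa$, or the best rate for unweighted expanders alone.
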